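# The Separating Plane Method with Additional Clipping: Upper and Lower Bounds on the Rate in Fixed Dimension

Claude

*Autonomous unpublished manuscript*

*Abstract:* The projective separating plane method with additional clipping is known to converge for a finite convex function on $\mathbb R^n$ that attains its minimum. We estimate its rate, assuming that the clipping problem is solved exactly and that an auxiliary vertex is kept in the inner approximation. The error after $k$ iterations is $O(k^{-1-20^{-(n+1)}})$, with a constant that depends on $n$ and on the problem. No smoothness, growth or global Lipschitz condition is needed. Conversely, for $n\ge3$ and small $\varepsilon$ we construct a 1-Lipschitz function on which accuracy $\varepsilon$ takes at least $c_n\varepsilon^{-1+2^{-\lfloor (n-1)/2\rfloor}}$ iterations. The exponent of the worst-case rate is therefore $1+2^{-\Theta(n)}$.

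*Key–Words:* Non-smooth convex optimization, separating plane algorithms, rate of convergence, worst-case complexity

## 1 Introduction

Let $f:\mathbb R^n\to\mathbb R$ be a convex function, available through its values and subgradients. We study the problem

$$\min_{x\in\mathbb R^n}f(x)=f(x^*),\tag{1}$$

which is assumed to have a solution $x^*$.

Nurminski's separating plane algorithm (SPA) [2] solves (1) by computing the conjugate function $f^*$ at the origin. There are versions with limited memory [3] and with several extra cuts [4]. Vorontsova [1] added a step that clips the epigraph of $f^*$ from above. Her Theorem 1 states that the record values converge to the optimum, without a rate. We know of no published rate for this method on general convex functions of several variables.

Each iteration projects a point onto a polyhedron and then enlarges the polyhedron. Two classical arguments apply to such a process. The analysis of nearest-point iterations [5, 6], used for a related cutting-plane method in [7], leads to the error bound $O(k^{-1/2})$. Packing arguments from the approximation of convex bodies [8] lead to $O(k^{-2/n})$. Faster rates for the related Frank–Wolfe iteration are obtained in [9, 10] under geometric conditions on the feasible set. There the objective is fixed, whereas in the SPA the projected point moves whenever the record improves.

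We prove two results for the scheme of Sect. 2, which uses exact clipping and keeps the auxiliary vertex from the proof in [1].

- For every solvable problem (1), normalized as in [1], the error is $O(k^{-1-20^{-(n+1)}})$. This improves both bounds above for all $n\ge2$. In particular, the errors are summable in every dimension.
- For $n\ge3$, the worst-case number of iterations on 1-Lipschitz functions is at least of order $\varepsilon^{-1+2^{-\lfloor(n-1)/2\rfloor}}$. The gain over the exponent 1 must therefore be exponentially small in $n$.

The constants depend on $n$, and both results concern this particular method. The ellipsoid method converges linearly in fixed dimension [11], and other methods converge superlinearly under structural assumptions [12, 13]. Our lower bound rules out a uniform linear rate for the SPA, with or without clipping. For slow examples of Kelley's method, see [14].

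Two ideas are adapted from elsewhere. Measuring a set of points by the volume of their subgradients goes back to Aleksandrov's Monge–Ampère measure [15]. Forcing a path to repeat a lower-dimensional path goes back to Klee and Minty [16], and was used for regularization paths in [17].

Sect. 2 describes the algorithm. Sect. 3 proves the upper bound, Sect. 4 proves the lower bound, and Sect. 5 compares them.

## 2 Algorithm

Let $f^*(g)=\sup_x\{\langle g,x\rangle-f(x)\}$ and $\omega_*=f^*(0)=-f(x^*)$. As in [1], we take $f(0)=0$ and fix a number $\Omega>\omega_*$. We assume $\omega_*>0$, since otherwise the origin solves (1). Points of $\mathbb R^{n+1}$ are written as $(g,\nu)$. Put $e=(0,1)$ and $\psi(x)=\sqrt{1+\|x\|^2}$. All norms are Euclidean.

**Step 0.** Choose $x_0$ and $g_0\in\partial f(x_0)$. Set $a_{-1}=\Omega e$, $a_0=(g_0,f^*(g_0))$, $\omega_1=-f(x_0)$ and $k=1$.

**Step 1.** Find the projection $w_k$ of $\omega_ke$ onto
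$$D_k=\operatorname{co}\{a_{-1},\dots,a_{k-1}\}+\mathbb R_+e.$$
Set $z_k=w_k-\omega_ke$ and $\sigma_k=\|z_k\|$. Stop if $\sigma_k=0$.

**Step 2.** Define $x_k$ by $u_k:=z_k/\sigma_k=(-x_k,1)/\psi(x_k)$.

**Step 3.** Find the clipping level $\bar v_k=\min\{\tau:\tau e\in D_k\}$.

**Step 4.** Find a minimizer $\theta_k$ of $\varphi(\theta)=(f(\theta x_k)+\bar v_k)/\theta$ on $(0,1]$. Take $g_k\in\partial f(\theta_kx_k)$ such that
$$f^*(g_k)\le\bar v_k,\quad\text{with equality if }\theta_k<1.\tag{2}$$

**Step 5.** Set $a_k=(g_k,f^*(g_k))$ and $\omega_{k+1}=\max\{\omega_k,-f(\theta_kx_k)\}$. Increase $k$ and return to Step 1.

This is the scheme of [1] with two conventions. Condition (2) selects a subgradient that solves the clipped support problem. The vertex $\Omega e$ takes part in Step 3, so the clipping level always exists. The remark at the end of Sect. 3 treats the version that leaves this vertex out of Step 3.

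We check that the steps are well defined. Since $D_k\subset\operatorname{epi}f^*$, we have $\omega_k\le\omega_*\le\bar v_k\le\Omega$, and $\sigma_k=0$ implies $\omega_k=\omega_*$. The levels $\bar v_k$ do not increase. The projection satisfies
$$\langle u_k,a-w_k\rangle\ge0\qquad(a\in D_k).\tag{3}$$
Taking $a=\Omega e$ gives $\langle u_k,e\rangle>0$, as Step 2 requires.

The minimum in Step 4 is attained because $\bar v_k>0$. The number $\theta_k$ also minimizes the convex function $f(\theta x_k)-\theta\varphi(\theta_k)$ on $(0,1]$. Hence some subgradient satisfies $\langle g_k,x_k\rangle\le\varphi(\theta_k)$, with equality if $\theta_k<1$. This is (2).

For $k\ge1$ we have $0\le f^*(g_k)\le\Omega$, and so $\|g_k\|\le\Omega+\max_{\|x\|\le1}f(x)$. The input data therefore determine a number $G\ge1$ such that
$$|\omega_1|\le G,\qquad\|a_k\|\le G\quad(k\ge-1).\tag{4}$$

## 3 Convergence Analysis

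**Theorem 1** *Let $f$ be a finite convex function on $\mathbb R^n$ with a minimizer $x^*$, and let $f(0)=0$ and $0<\omega_*<\Omega$. Put $\beta=20^{-(n+1)}$. Then the scheme of Sect. 2 satisfies*
$$0\le\omega_*-\omega_k\le\psi(x^*)\,\sigma_k\le Ck^{-1/(1-\beta)}\le Ck^{-1-\beta},$$
*where $C$ depends only on $n$, $\|x^*\|$ and the bound $G$ in (4).*

The proof shows that the normals $u_k$ follow a short path, and that a short path cannot carry many deep cuts. In this section $d=n+1$. The letters $C$ and $c$ denote positive constants with the dependence stated in the theorem.

### 3.1 Basic relations

Let $\hat f_k(x)=\max_{(g,\nu)\in D_k}\{\langle g,x\rangle-\nu\}$, so that $\hat f_k\le f$. Define the slack $s_k(a)=\langle u_k,a-w_k\rangle$ and the depth $\gamma_k=-s_k(a_k)$.

**Lemma 1** *The numbers $\sigma_k$ do not increase, and $\sigma_1\le2G$. If $\sigma_k>0$, then*
$$\sigma_k=\max_x\frac{-\omega_k-\hat f_k(x)}{\psi(x)},\tag{5}$$
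*and the maximum is attained at $x_k$. Moreover,*
$$s_k(a_j)\ge0\ \ (j<k),\qquad s_k(a_j)\ge-\gamma_k\ \ (j\ge k),\tag{6}$$
$$\gamma_k\ge\sigma_k-(\omega_{k+1}-\omega_k),\tag{7}$$
$$\sigma_is_i(w_k)\le\|w_k-w_i\|\,\big(\omega_k-\omega_i-\|w_k-w_i\|\big)\qquad(i\le k).\tag{8}$$

**Proof:** The point $w_k+(\omega_{k+1}-\omega_k)e$ belongs to $D_{k+1}$, so $\sigma_{k+1}\le\sigma_k$. The bound on $\sigma_1$ follows from (4).

For the unit vector $u=(-x,1)/\psi(x)$, the fraction in (5) equals $\min_{a\in D_k}\langle u,a-\omega_ke\rangle$. This is at most $\langle u,z_k\rangle\le\sigma_k$. By (3), equality holds for $u=u_k$.

The first part of (6) is (3). If $f^*(g)\le\nu\le\bar v_k$, then
$$\theta_k(\langle g,x_k\rangle-\nu)\le f(\theta_kx_k)+(1-\theta_k)\bar v_k.$$
By (2), equality holds at $a_k$. Thus $a_k$ minimizes $s_k$ over the clipped epigraph. That set contains every later $a_j$, which proves the second part of (6).

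The same equality, together with $f+\bar v_k\ge0$, gives
$$\langle g_k,x_k\rangle-f^*(g_k)\ge f(\theta_kx_k)\ge-\omega_{k+1}.$$
Hence $\langle u_k,a_k-\omega_{k+1}e\rangle\le0$, and (7) follows.

Finally, $w_i\in D_k$ and (3) imply $\langle z_i,w_k-w_i\rangle\le\langle z_i-z_k,w_k-w_i\rangle$. Substituting $z_i-z_k=w_i-w_k+(\omega_k-\omega_i)e$ gives (8). □

Taking $x=x^*$ in (5), we obtain
$$\omega_*-\omega_k\le\psi(x^*)\sigma_k.\tag{9}$$

### 3.2 The path of the normals

Let $0<\varepsilon\le2G$. Call an interval of indices $k_0\le k\le k_1$ an *$\varepsilon$-stage* if $\varepsilon\le\sigma_k\le2\varepsilon$ on it and $\omega_{k_1}-\omega_{k_0}\le\varepsilon/2$. Fix such a stage and put $\mathcal L=\ln(4G/\varepsilon)$. By (7),
$$\gamma_k\ge\varepsilon/2\qquad(k_0\le k<k_1).\tag{10}$$

Since $\langle u_k,e\rangle>0$, the point $w_k$ is a convex combination of those $a_j$, $j<k$, that lie in the hyperplane $s_k=0$. By Carathéodory's theorem, $d$ of them suffice. Fix one such representation for each $k$. Let $\lambda_k\ge0$ be the weight of the newest point $a_k$ in $w_{k+1}$.

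**Lemma 2** *For $0<\lambda\le1$, at most $C\lambda^{-1/2}\mathcal L^d$ indices $k_0\le k<k_1$ have $\lambda_k\ge\lambda$.*

**Proof:** For $k_0-1\le p<j<k_1$, call $j$ a *successor* of $p$ if
$$s_i(a_j)\le d\gamma_i\quad\text{for all }p<i\le j.$$

We first show that each $p$ has at most $C\mathcal L$ successors. Consider the symmetric convex bodies
$$B_j=\{h:\ \|h\|\le2G,\ \ |\langle u_i,h\rangle|\le2d\gamma_i\ \text{ for }p<i\le j\}.$$
They decrease with $j$, and by (10) they contain the ball of radius $\varepsilon$. The successors therefore fall into at most $C\mathcal L$ groups, within each of which $\operatorname{vol}B_j$ varies by a factor of at most 2.

For two successors $j<j'$, the definition and (6) give
$$a_{j'}-a_j\in B_j,\qquad\langle u_{j'},a_j-a_{j'}\rangle\ge\gamma_{j'}.$$
Let $j^-$ and $j^+$ be the first and last members of a group. As $j$ runs over the group, the sets $a_j+\frac1{4d}B_{j^+}$ have disjoint interiors and lie in $a_{j^-}+(1+\frac1{4d})B_{j^-}$. So the group has at most $2(4d+1)^d$ members.

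Now cut the stage into at most $2\lambda^{-1/2}$ intervals on which $\omega_k$ varies by at most $\varepsilon\sqrt\lambda$. Consider one interval, with first index $j_0+1$. Suppose that it contains both $k$ and $k+1$, and that $\lambda_k\ge\lambda$.

Write $w_{k+1}=\sum_j\mu_ja_j$. While $j_r<k$, let $j_{r+1}$ be an index of largest weight among those greater than $j_r$. This chain reaches $k$ in at most $d$ steps, and each chosen weight is at least $\mu_k\ge\lambda$.

For $j_r<i\le j_{r+1}$, inequality (8) gives
$$\sum_j\mu_js_i(a_j)=s_i(w_{k+1})\le\frac{(\omega_{k+1}-\omega_i)^2}{4\varepsilon}\le\frac{\varepsilon\lambda}4.$$
The terms with $j\le j_r$ are nonnegative. Each of the others is at least $-\mu_{j_{r+1}}\gamma_i$. Consequently,
$$s_i(a_{j_{r+1}})\le\varepsilon/4+(d-1)\gamma_i\le d\gamma_i,$$
so $j_{r+1}$ is a successor of $j_r$.

At most $C\mathcal L^d$ indices can be reached from $j_0$ by $d$ or fewer successor steps. Adding the last index of each interval and summing over the intervals proves the lemma. □

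**Lemma 3** *On an $\varepsilon$-stage,*
$$\sum_{k_0\le k<k_1}\|u_{k+1}-u_k\|^{1/2}\le C\varepsilon^{-1/2}\mathcal L^{d+1}.$$

**Proof:** Put $\Delta_k=\omega_{k+1}-\omega_k$ and $r_k=\|w_{k+1}-w_k\|+\Delta_k$. Then $\|u_{k+1}-u_k\|\le2r_k/\varepsilon$. It is enough to show that $\sum\sqrt{r_k}\le C\mathcal L^{d+1}$.

Since $s_{k+1}(a_k)\ge0$,
$$\gamma_k\le\langle u_{k+1}-u_k,a_k-w_k\rangle+\langle u_{k+1},w_k-w_{k+1}\rangle\le6Gr_k/\varepsilon.$$
With (10), this gives $r_k\ge\varepsilon^2/(12G)$.

*Case 1: $\Delta_k>r_k/4$.* Here $\sqrt{r_k}\le Cr_k/\varepsilon\le C\Delta_k/\varepsilon$. These indices contribute at most $C$ to the sum.

*Case 2: $\Delta_k\le r_k/4$.* By (6), $s_k(w_{k+1})\ge-\lambda_k\gamma_k$. Thus (8) yields
$$\tfrac38r_k^2\le2\varepsilon\lambda_k\gamma_k\le12G\lambda_kr_k.$$
Hence $r_k\le32G\lambda_k$ and $\lambda_k\ge c\varepsilon^2$. These weights occupy at most $C\mathcal L$ dyadic ranges. By Lemma 2, each range contributes at most $C\mathcal L^d$ to $\sum\sqrt{\lambda_k}$. □

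### 3.3 Packing along a path

Call $\sum_i\|y_{i+1}-y_i\|^{1/2}$ the *root length* of a finite sequence. It does not increase on passing to a subsequence, and its square bounds the diameter. A sequence of root length $\ell$ can be cut into at most $1+\ell/T$ consecutive blocks of root length at most $T$.

**Lemma 4** *Let $y_i,p_i\in\mathbb R^d$, $1\le i\le N$, satisfy $\|p_i\|\le1$ and*
$$\langle y_i-y_j,p_i-p_j\rangle\ge1\qquad(i\ne j).$$
*Let $S-1$ be the root length of $(y_i)$. Then $N\le C_dS^{1-19^{-d}}$.*

**Proof:** We use induction on $d$, with constants depending only on $d$. For $d=0$ we have $N\le1$.

Let $d\ge1$ and $M=\ln(2S)$. The points $y_i$ are at least $1/2$ apart, so $N\le2S$. Place them in a half-open cube of side $2S^2$. Repeatedly split every cube that contains more than $\sqrt S$ points into $2^d$ equal cubes. Call the final nonempty cubes *cells*. There are at most $CM$ generations and at most $CM\sqrt S$ cells.

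Let $\ell_Q$ be the root length of the subsequence in a cell $Q$. We claim that
$$\sum_Q\ell_Q\le CMS.\tag{11}$$
To treat the cells of side $r$, cut the whole sequence into at most $3S/\sqrt r$ blocks of root length at most $\sqrt r$. A block meets at most $2^d$ of these cells. It contributes at most $C\sqrt r$ to each, including the link to the next point in that cell. So each generation contributes at most $CS$, which proves (11).

Let $K_Q=\operatorname{co}\{p_i:y_i\in Q\}$. By John's theorem [18], there are a point $o_Q$ and an origin-centred, possibly degenerate, ellipsoid $E_Q$ with
$$o_Q+E_Q\subset K_Q\subset o_Q+dE_Q.$$
Let its semi-axes be $\rho_1\le\dots\le\rho_d\le1$, in orthonormal directions $\xi_1,\dots,\xi_d$. Put $V=S^{-2/9}$. Call $Q$ *thick* if $\rho_l\ge V^{2^{-l}}$ for every $l$.

*Case 1: thick cells.* For such a cell, $\prod_l\rho_l\ge V$. Let $Q$ and $Q'$ be thick cells of side $r$ with centres $y$ and $y'$. The hypothesis and linearity give
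$$\langle p-p',y-y'\rangle\ge-2\sqrt d\,r\qquad(p\in K_Q,\ p'\in K_{Q'}).$$
Suppose that $o_Q+\frac12E_Q$ meets $K_{Q'}$ at $p'$. Taking $p=p'\pm\frac12\rho_l\xi_l$, we get $|\langle\xi_l,y-y'\rangle|\le4\sqrt d\,r/\rho_l$. For fixed $Q$, this confines $Q'$ to a box of volume at most $Cr^d/V$.

Within one generation, the sets $o_Q+\frac12E_Q$ of thick cells therefore cover each point at most $C/V$ times. They lie in the unit ball and have volume at least $cV$, so there are at most $C/V^2$ of them. All thick cells together contain at most $CMV^{-2}\sqrt S=CMS^{17/18}$ points.

*Case 2: the other cells.* Choose $l$ with $\rho_l<V^{2^{-l}}$, and let $\Pi$ be the orthogonal projection onto the span of $\xi_{l+1},\dots,\xi_d$. Cut the subsequence in $Q$ into blocks of root length at most
$$T=(4d)^{-1/2}S^{2^{-l}/9}.$$
Within a block, applying $\Pi$ changes each product $\langle y_i-y_j,p_i-p_j\rangle$ by at most $2d\rho_lT^2\le1/2$. So the pairs $(2\Pi y_i,\Pi p_i)$ satisfy the hypothesis in dimension $d-l$. By induction, $Q$ contains at most
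$$C(1+\ell_Q/T)\,T^{1-19^{l-d}}$$
points. Since $18^{-l}\le2^{-l}/9\le1/18$, this is at most $CS^{1/18}+C\ell_QS^{-\alpha}$, where $\alpha=\frac{19}{18}\,19^{-d}\le\frac1{18}$.

Summing both cases and using (11), we get $N\le CMS^{1-\alpha}$. Since $\alpha>19^{-d}$, the logarithm $M$ can be absorbed. □

**Proof of Theorem 1:** On an $\varepsilon$-stage, put $y_k=2Gu_k/\varepsilon$ and $p_k=-a_k/G$ for $k_0\le k<k_1$. For $i<j$, (6) and (10) give
$$\langle y_i-y_j,p_i-p_j\rangle=\frac2\varepsilon\big(\langle u_i,a_j-a_i\rangle+\langle u_j,a_i-a_j\rangle\big)\ge\frac{2\gamma_j}\varepsilon\ge1.$$
By Lemma 3, Lemma 4 applies with $S\le C\varepsilon^{-1}\mathcal L^{d+1}$. As $19^{-d}>\beta$, the stage has at most $C\varepsilon^{\beta-1}$ indices.

By (9), the indices with $\varepsilon\le\sigma_k\le2\varepsilon$ split into at most $4\psi(x^*)+1$ intervals on which $\omega_k$ varies by at most $\varepsilon/2$. Every finite subinterval of one of these is a stage. So there are at most $C\varepsilon^{\beta-1}$ such indices.

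Summing over $\varepsilon,2\varepsilon,4\varepsilon,\dots$, we see that at most $C\varepsilon^{\beta-1}$ indices have $\sigma_k\ge\varepsilon$. Taking $\varepsilon=\sigma_k$ gives $k\le C\sigma_k^{\beta-1}$. Together with (9), this proves the theorem. □

**Remark.** The proof uses only (4) and the fact that the levels $\bar v_k\in[\omega_*,\infty]$ do not increase, where $\bar v_k=\infty$ means $\theta_k=1$. In [1] the level is computed without $\Omega e$, and clipping is skipped while that linear program is infeasible. Theorem 1 holds for this version, and for the unclipped SPA, on every run with bounded $a_k$.

Boundedness is automatic once clipping has started. It also holds if $f$ is Lipschitz and has a bounded solution set. Indeed, suppose that an unclipped run has $\|x_k\|\to\infty$ and $x_k/\|x_k\|\to\xi$ along a subsequence. Since $\hat f_k(x_k)\le f(x_0)$, every $g_j$ satisfies $\langle g_j,\xi\rangle\le0$. But $\langle g_k,x_k\rangle\ge f(x_k)$, the function $f$ grows at least linearly, and the $g_k$ are bounded. So $\langle g_k,\xi\rangle>0$ far along the subsequence, a contradiction.

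## 4 Worst-Case Test Problems

**Theorem 2** *Let $n\ge3$ and $m=\lfloor(n-1)/2\rfloor$. There is $c_n>0$ with the following property. For every sufficiently small $\varepsilon>0$, there is a 1-Lipschitz polyhedral convex function $f$ on $\mathbb R^n$, with $f(0)=0$ and a minimizer in the unit ball, for which the scheme with $x_0=0$ and $\Omega=2$ satisfies*
$$\omega_*-\omega_k>\varepsilon\qquad\text{for all }k\le c_n\,\varepsilon^{-1+2^{-m}}.$$
*The same holds for the two versions in the Remark.*

We first construct a slow sequence of projections. We then build a function on which the algorithm reproduces that sequence.

### 4.1 Tracks

A *$(\Lambda,A)$-track* of length $N$ consists of a unit vector $v$, times $t_1<\dots<t_N$, points $y_k$ and affine functions $c_k$, called cuts. With $P_k=\{y:c_i(y)\le0\text{ for }i\le k\}$, we require:

- **(T1)** $y_k$ is the projection of $t_kv$ onto $P_{k-1}$.
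- **(T2)** $c_k(y_k)=1$, and $c_i(y_k)\le1/2$ for $i>k$.
- **(T3)** $\|\nabla c_k\|\le\Lambda$ and $\langle\nabla c_k,v\rangle\ge\Lambda/10\ge1$.
- **(T4)** $|t_k|\le A$, $\|y_k\|\le A$ and $\|y_{k+1}-y_k\|\le A(t_{k+1}-t_k)$.

Since $y_1=t_1v$, conditions (T2) and (T3) imply
$$tv\in P_N\quad\text{for }t\le-A-1.\tag{12}$$
If $y$ is the projection of any $tv$ onto $P_k$, then
$$\|tv-y\|\le|t|+A+1,\qquad tv-y=\sum_{i\le k}\alpha_i\nabla c_i,\qquad\sum_i\alpha_i\le\frac{10\|tv-y\|}\Lambda.\tag{13}$$
Here $\alpha_i\ge0$, and $\alpha_i=0$ unless $c_i(y)=0$. The last bound comes from taking the inner product with $v$.

**Lemma 5** *For each $m\ge1$ there are $A_m,c>0$ such that, for all large $\Lambda$, the space $\mathbb R^{2m}$ contains a $(\Lambda,A_m)$-track of length at least $c\Lambda^{1-2^{-m}}$.*

**Proof:** We use induction on $m$. The track will cross about $\sqrt\Lambda$ facets and run through a small copy of the preceding track on each. For $m=1$, all terms and points that refer to the preceding track are omitted.

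*The guiding curve.* Let $v=(e_1+e_2)/\sqrt2$ if $m=1$, and $v=(e_1+e_2+e_3)/\sqrt3$ otherwise. Let $\kappa\ge1/2$ be its first coordinate. Let $T$ be a small absolute constant, fixed below. Constants in $O(\cdot)$ are absolute in this proof. For $0\le a\le2T$, put
$$u(a)=e_1\cos a+e_2\sin a,\qquad\mu(a)=T+\int_0^a\langle v,u(r)\rangle\,dr,\qquad\Gamma(a)=av-\mu(a)u(a).$$
Then $T\le\mu\le3T$ and $\langle v,u\rangle\ge1/2$. The vector $\Gamma'=v-\langle v,u\rangle u-\mu u'$ is orthogonal to $u$, and
$$\langle u'(a_1),\Gamma'(a_2)\rangle=\kappa+O(T).\tag{14}$$

Let $U(a)$ be the orthogonal complement of $u(a)$ and $\Gamma'(a)$. Write
$$v=\langle v,u\rangle u+q+\beta b,$$
where $q$ is parallel to $\Gamma'$, $b\in U$ is a unit vector and $\beta\ge0$. Then $q=\Gamma'+O(T)$, and $\beta b$ is the projection of $\mu u'$ onto $U$. For $m\ge2$, the angle between $u'$ and $\Gamma'$ is $\pi/4+O(T)$, so $T/2\le\beta\le3T$.

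*The copies.* Put $\tau=16/\sqrt\Lambda$ and $\eta=T/(16(A_{m-1}+1))$. Take a $(\hat\Lambda,A_{m-1})$-track in $\mathbb R^{2m-2}$ with $\hat\Lambda=c_0\eta/\tau$, where $c_0\le1$ is a small absolute constant. Its data are marked with hats.

Let $J(a):\mathbb R^{2m-2}\to U(a)$ be a linear isometry that sends $\hat v$ to $b(a)$ and maps $\hat v^\perp$ onto the span of $e_4,\dots,e_{2m}$ independently of $a$. A subscript $j$ means evaluation at $a=j\tau$. Define
$$H_j(y)=64\tau^{-2}\langle u_j,y-\Gamma_j\rangle,\qquad W_j(y)=(\eta\tau)^{-1}J_j^{\mathsf T}(y-\Gamma_j).$$

For $-1/8\le s\le3/4$ and $0\le k\le\hat N$, put $\hat t=s\beta_j/\eta$. Let $\hat y$ be the projection of $\hat t\hat v$ onto $\hat P_k$, and set
$$Y_j(s,k)=\Gamma_j+\tau(sq_j+\eta J_j\hat y).$$
At this point $H_j=0$ and $W_j=\hat y$. By (13), $\eta\|\hat y\|=O(T)$.

We compare different facets at $Y=Y_j(s,k)$. For an integer $l$, we have
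$$\langle u_{j+l},Y-\Gamma_{j+l}\rangle=\langle u_{j+l}-u_j,Y-\Gamma_j\rangle-\int_{j\tau}^{(j+l)\tau}\langle u_{j+l}-u(r),\Gamma'(r)\rangle\,dr.$$
By (14), it follows that
$$H_{j+l}(Y)=64\kappa\big(ls-l^2/2+O(T)\,l^2\big).$$
Fix $T$ so that the factor $O(T)$ has absolute value at most $1/16$. Then
$$H_{j+l}(Y)\le-2l^2,\quad\text{unless }l=1\text{ and }s>1/8.\tag{15}$$
Also, $H_{j+1}(Y_j(s,\hat N))$ is negative at $s=1/4$ and at least 6 at $s=3/4$. By continuity it equals $1/4$ at some $s_j\in(1/4,3/4)$.

Since $J^{\mathsf T}\Gamma'=0$ and $Y-\Gamma_j=O(\tau)$,
$$\eta\tau\big(W_{j+l}(Y)-W_j(Y)\big)=(J_{j+l}-J_j)^{\mathsf T}(Y-\Gamma_j)+J_{j+l}^{\mathsf T}(\Gamma_j-\Gamma_{j+l})=O(l^2\tau^2).$$
For small $c_0$ we therefore have
$$\hat\Lambda\,\|W_{j+l}(Y)-W_j(Y)\|\le l^2/4.\tag{16}$$

*The track.* The first point is $t_1v$, where $H_0(t_1v)=1/4$. Its cut is $4H_0$. It is followed by blocks $j=0,\dots,\lfloor T/\tau\rfloor$. Block $j$ consists of:

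- the *inner points* $Y_j(\eta\hat t_k/\beta_j,\,k-1)$, $1\le k\le\hat N$, with the cuts $c_{j,k}=\hat c_k\circ W_j+H_j$;
- the *exit point* $Y_j(s_j,\hat N)$, with the cut $4H_{j+1}$.

The time of $Y_j(s,k)$ is $(j+s)\tau$. Inner points have $|s|\le1/8$, and $t_1=-T/\kappa+O(\tau^2)$, so the times increase. Every cut equals 1 at its own point.

*Values of the cuts.* By (15), a cut $4H_j$ is nonpositive at every block point other than its own. Within block $j$, the cuts $c_{j,k}$ take the values of the preceding track at the inner points, and they are nonpositive at the exit point.

At a point of block $j-l$ with $l\ne0$, (15) and (16) give
$$c_{j,k}\le1+l^2/4-2l^2<0.$$
The only exception is the exit point of block $j-1$. That point precedes the cut, and there $c_{j,k}\le0+1/4+1/4$.

It remains to examine the first point. The derivative of $\langle u(a),t_1v-\Gamma(a)\rangle$ is $(t_1-a)\langle v,u'(a)\rangle\le-T/8$. So, for large $\Lambda$, $H_j(t_1v)<0$ for all $j\ge1$. Moreover,
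$$W_j(t_1v)=\frac{(t_1-j\tau)\beta_j}{\eta\tau}\,\hat v,$$
which lies in $\hat P_{\hat N}$ by (12). Hence $c_{j,k}(t_1v)\le1/4$.

This proves (T2). It also shows that every point satisfies all earlier cuts.

*The projection property.* Let $\hat\alpha_i$ be the multipliers in (13) for $\hat y$. Then
$$(j+s)\tau v-Y_j(s,k)=\eta^2\tau^2\sum_{i\le k}\hat\alpha_i\nabla c_{j,i}+\Big(\mu_j+s\tau\langle v,u_j\rangle-64\eta^2\sum_i\hat\alpha_i\Big)u_j.$$
By (13), the last coefficient is at least $T-o(1)$ as $\Lambda\to\infty$. The right side is thus a nonnegative combination of gradients of earlier cuts that vanish at the point. This proves (T1).

*The remaining bounds.* We have $\nabla H_j=64\tau^{-2}u_j$ and $\|\nabla(\hat c_k\circ W_j)\|\le\tau^{-2}$. Since $\Lambda=256\tau^{-2}$, (T3) follows.

Between consecutive inner points, the ratio of distance to elapsed time is at most $1+3TA_{m-1}$. The first transition has length $O(T)$ and takes time at least $T/2$. Every other transition has length $O(\tau)$ and takes time at least $\tau/8$. All points and times are bounded, so (T4) holds with a constant $A_m$.

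Finally, the length is at least $(T/\tau)(\hat N+1)$. Both $1/\tau$ and $\hat\Lambda$ are of order $\sqrt\Lambda$, and $\frac12+\frac12(1-2^{1-m})=1-2^{-m}$. □

### 4.2 The objective function

**Proof of Theorem 2:** We may assume $n=2m+1$, since the function can ignore a coordinate. Take a track from Lemma 5 and translate it along $v$ so that $1\le t_k\le2A_m+1$. Constants in $O(\cdot)$ now depend only on $m$. Fix a small $\rho>0$ depending on $m$, let $\Lambda$ be large, and put $\delta=\rho^{3/2}/\Lambda$.

Write $x=(y,\zeta)\in\mathbb R^{2m}\times\mathbb R$, and define
$$L(x)=-\delta\rho\langle v,y\rangle,\qquad h(x)=\tfrac12-\zeta,\qquad X_k=(\rho y_k,\tfrac12)\quad(1\le k\le N).$$
The intended record values are
$$\phi_k=L(X_k)+\frac{\delta\psi(X_k)^2}{t_k}=\delta\left[\frac5{4t_k}+\rho^2\Big(\frac{\|y_k\|^2}{t_k}-\langle v,y_k\rangle\Big)\right].$$
By (T4), the coefficient of $\rho^2$ changes by $O(t_{k+1}-t_k)$ in one step. So for small $\rho$ the $\phi_k$ are positive and strictly decreasing. For $k<N$ put
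$$\xi_k=\phi_{k+1}-L(X_k)=\delta\Big(\frac5{4t_{k+1}}+O(\rho^2)\Big).$$
These numbers are positive, and $\xi_i<2\xi_k$ for $i>k$.

Consider the affine functions
$$\ell_{-1}=L+h/2,\qquad\ell_0=L-\chi h,\qquad\ell_k=L+\xi_kc_k(y/\rho)+h/4\quad(1\le k<N).$$
Let $X_0=-2\nabla\ell_{-1}/\|\nabla\ell_{-1}\|^2$, which tends to $(0,4)$ as $\Lambda\to\infty$. Choose $\chi$ so that $\ell_0(X_0)=\phi_1$. Then $0<\chi=O(\delta)$. With $\phi_*=L(X_N)=O(\rho^2\delta)$, define
$$F=\max\{\phi_*,\ell_{-1},\ell_0,\dots,\ell_{N-1}\},\qquad f=F-\tfrac14.$$

*Properties of $f$.* The term $\xi_kc_k(y/\rho)$ has gradient $O(\sqrt\rho)$, and its values at $0$ and $X_0$ are $O(\rho^{3/2})$. Hence $f$ is 1-Lipschitz. At the origin only $\ell_{-1}$ is active, so $f(0)=0$. At $X_0$ only $\ell_0$ is active. By (T1), (T2) and $\xi_i<2\xi_k$, only $\ell_k$ is active at $X_k$ for $1\le k<N$. Thus
$$F(X_k)=\phi_{k+1}\qquad(0\le k<N).$$
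Also $F(X_N)=\phi_*$. So $X_N$ is a minimizer, it lies in the unit ball, and $\omega_*=\frac14-\phi_*\in(0,2)$.

*The trial points.* We show that $x_{k+1}=X_k$ and $\theta_{k+1}=1$ for $0\le k<N$. By (5), the next trial point maximizes $(\phi-\hat F)/\psi$. Here $\phi$ is the record value of $F$, and $\hat F$ is the maximum of $-7/4$ and the pieces found so far.

At the first iteration this fraction is $\min\{-\langle\nabla\ell_{-1},x\rangle,2\}/\psi(x)$. Its unique maximizer is $X_0$.

Now suppose that $\ell_{-1},\dots,\ell_{k-1}$ have been found, where $k\ge1$, and that the record is $\phi_k$. Then $\hat F(X_k)=L(X_k)$. The active pieces of $\hat F$ at $X_k$ are $\ell_{-1}$, $\ell_0$ and those $\ell_i$ with $c_i(y_k)=0$.

Let $\alpha_i$ be the multipliers in (13) for $y_k$. For $1\le i<k$, give $\ell_i$ the weight
$$\pi_i=\frac{\delta\rho^2\alpha_i}{t_k\xi_i}.$$
The sum $\pi$ of these weights is $O(\rho^2/\Lambda)=O(\sqrt\rho\,\delta)$. Divide the remaining weight $1-\pi$ between $\ell_{-1}$ and $\ell_0$. For every such division, the $y$-component of the averaged gradient is
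$$-\delta\rho v+\frac{\delta\rho}{t_k}(t_kv-y_k)=-\frac{\delta\rho y_k}{t_k}.$$
If $\ell_0$ receives all the remaining weight, the $\zeta$-component is at least $-\pi/4\ge-\delta/(2t_k)$. If $\ell_{-1}$ receives it, that component is at most $-1/4$. Some division therefore gives exactly $-\delta/(2t_k)$, and
$$-\frac\delta{t_k}X_k\in\partial\hat F(X_k).$$

Put $\sigma=\delta\psi(X_k)/t_k$. The strictly convex function $\hat F+\sigma\psi$ then has its minimum at $X_k$, with value $\phi_k$. Hence $X_k$ is the unique maximizer of $(\phi_k-\hat F)/\psi$.

*The line searches.* If $g\in\partial f(x)$ and $f^*(g)<\bar v$, then for $\theta<1$
$$\varphi(\theta)\ge\langle g,x\rangle+\frac{\bar v-f^*(g)}\theta>\varphi(1).$$
At $X_0$ we have $f^*(g)=\frac14+\frac\chi2<2=\bar v_1$. At $X_k$ with $k\ge1$ we have $f^*(g)=\frac18+O(\rho^{3/2})<\omega_*$. Every line search therefore returns $\theta=1$. The two versions in the Remark follow the same points.

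It follows that for $k\le N$,
$$\omega_*-\omega_k\ge\phi_N-\phi_*\ge\frac{\delta}{2A_m+1}.$$
Choose $\Lambda$ so that the right side equals $2\varepsilon$. Then $N\ge c_n\varepsilon^{-1+2^{-m}}$ by Lemma 5. □

## 5 Conclusions

Let $N_n(\varepsilon)$ be the largest number of iterations that the scheme of Sect. 2, with $x_0=0$ and $\Omega=2$, needs to reach accuracy $\varepsilon$. The maximum is taken over 1-Lipschitz convex functions with $f(0)=0$ and a minimizer in the unit ball. On this class (4) holds with $G=3$. For $n\ge3$ and small $\varepsilon$, Theorems 1 and 2 give
$$c_n\,\varepsilon^{-1+2^{-\lfloor(n-1)/2\rfloor}}\le N_n(\varepsilon)\le C_n\,\varepsilon^{-1+20^{-(n+1)}}.$$

The convergence theorem of [1] thus holds with a rate faster than $1/k$ in every fixed dimension, and no exponent larger than 1 is valid in the worst case for all dimensions. The excess over 1 is $2^{-\Theta(n)}$. The two bounds have different bases, and we have not determined the exact exponent for a given $n\ge3$.
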